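# An optimal multiplexed solver for complex-shifted systems with unrelated right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex-shifted Laplacian systems usually occur in families, with one matrix $K$, many shifts, and a different right-hand side for each shift. We determine how many products with $K$ such a family requires. We assume that $K$ is real symmetric and is known only through products and an interval containing its spectrum. Arithmetic is exact, and the cost is the worst case over $K$ and its size. The answer is an explicit Green potential of the shifts, up to a factor $1+O(\log\chi/\log\epsilon^{-1})$, where $\epsilon$ is the residual tolerance and $\chi$ measures the number and location of the shifts. This cost is attained by one Chebyshev recurrence carrying all right-hand sides, and the lower bound holds for all adaptive randomized algorithms. In particular, as $\epsilon\to0$, a fixed set of nonreal shifts, no two equal or conjugate, costs asymptotically as much as its hardest member. A variant with logarithmic overhead tolerates inexact products. For finite difference Laplacians with any positive coefficient on any grid domain, it solves $s$ damped Helmholtz systems with nearly linear work per system, provided that they share a damping $\eta\le\kappa/2$, their wavenumbers are evenly spread up to $\kappa$, and $s\gtrsim\kappa/\eta$.

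## 1 Introduction

This paper concerns the cost of solving a family of complex-shifted systems

$$(K+\lambda_jI)\mathbf z_j=\mathbf f_j,\qquad j=1,\dots,s. \tag{1}$$

The matrix $K\in\mathbb R^{M\times M}$ is symmetric, with spectrum in a known interval $[k_-,k_+]$, $k_-<k_+$. The shifts $\lambda_j=\alpha_j+\beta_j\mathbf i$ satisfy $-\lambda_j\notin[k_-,k_+]$. No relation among the vectors $\mathbf f_j\in\mathbb C^M$ is assumed. The model case is a finite difference discretization of $-\nabla\cdot(a\nabla)$. A system is *solved to tolerance* $\epsilon\in(0,1)$ when its residual has Euclidean norm at most $\epsilon\|\mathbf f_j\|$.

Such families appear whenever a time variable is diagonalized, as in circulant and $\alpha$-circulant methods for evolution equations [7, 12] and in convolution quadrature [4]. They also appear in multi-frequency Helmholtz computations [1]. For wave problems, many of the matrices $K+\alpha_jI$ are indefinite and $|\beta_j|$ is small compared with $|\alpha_j|$.

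Most solvers treat the systems one at a time. Lin, Li and Hon [11] write each system in real $2\times2$ block form and precondition MINRES with the absolute value of a constant-coefficient approximation. They prove a mesh-independent rate on rectangles when $\alpha\ge0$, or when $|\alpha|-|\beta|$ is smaller than a lower bound for the spectrum of $K$. They identify indefinite shifts as a remaining difficulty and leave irregular domains open.

Work can be shared among the shifts if the right-hand sides are collinear [5, 6] or depend smoothly on the shift [10]. For unrelated right-hand sides, the usual tools are block Krylov spaces and subspace recycling [17, 18, 19], and a block step multiplies $K$ by $s$ vectors. One might therefore expect the worst-case costs of the $s$ systems to add. We show that in general they do not, and we find what replaces their sum.

To state the result, put

$$H=\frac{(k_++k_-)I-2K}{k_+-k_-},\qquad \zeta_j=\frac{k_++k_-+2\lambda_j}{k_+-k_-}.$$

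After scaling, (1) becomes

$$(\zeta_jI-H)\mathbf x_j=\mathbf f_j,\qquad \|H\|\le1,\quad\|\mathbf f_j\|=1. \tag{2}$$

Write $\zeta_j=J(w_j)$, where $J(w)=(w+w^{-1})/2$ and $0<|w_j|<1$. Since $H$ is real, each system comes with its complex conjugate, and the pair is equivalent to the real block form of [11]. We append the conjugates by setting $n=2s$, $w_{s+j}=\bar w_j$, $\zeta_{s+j}=\bar\zeta_j$ and $\mathbf f_{s+j}=\bar{\mathbf f}_j$. Let

$$G(w,v)=\log\left|\frac{1-\bar vw}{w-v}\right|,\qquad g_j=\log\frac1{|w_j|},\qquad \ell=\log\frac1\epsilon .$$

Thus $G$ is the Green function of the unit disc, and Chebyshev iteration solves the $j$th system alone in about $\ell/g_j$ steps. The quantity that governs the whole family is

$$\Phi_\ell=\max_{1\le j\le n}\ \frac1{g_j}\sum_{k=1}^n\min\{G(w_j,w_k),\ \ell\}. \tag{3}$$

The term $k=j$ contributes $\ell$. Lower-order terms involve

$$r=\min_j|w_j|,\qquad \delta=\min_j(1-|w_j|),\qquad \chi=\frac{16n}{r\delta}\ \ge128 .$$

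Fix the interval and the shifts. Let $\mathcal C(\epsilon)$ be the least $N$ for which some algorithm, using at most $N$ products of $K$ with real vectors, solves all of (1) to tolerance $\epsilon$ with probability at least $1/2$, for every $M$, every admissible $K$ and all right-hand sides. The algorithm may be adaptive and randomized, and all its other operations are exact and free. Our main result is that, for $\epsilon<r/4$,

$$\Big(1-\frac{\log(4/r)}{\ell}\Big)\Phi_\ell\ \le\ \mathcal C(\epsilon)\ \le\ \Big(1+\frac{4\log\chi}{\ell}\Big)\Phi_\ell . \tag{4}$$

The contribution has two parts. The first is (4), which extends the optimality of Chebyshev iteration, including its leading constant, to arbitrary families of shifts. Up to logarithmic factors, separate solves cost the sum of the maxima of the Poisson kernels of the $w_j$, whereas the true cost is the maximum of their sum. The second is a version that tolerates inexact products. It needs only logarithmically many positive definite solves per system for a sufficiently large and evenly spread family of Helmholtz shifts, whatever the coefficient and the domain. A single indefinite system is not made cheaper in order of magnitude.

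The closest earlier idea is frequency encoding. Several sources are driven at different frequencies in one wave simulation, and the responses are separated afterwards. This is used in seismic imaging [9, 21] and in the multi-frequency WaveHoltz method [1]. Combining time filtering with positive definite implicit solves is also part of WaveHoltz [2]. The logarithmic price of nearly coincident points has an analogue in single-vector Krylov methods for low-rank approximation [13]. For one system, the optimality of Krylov methods in the product model goes back to Nemirovsky [14], and our treatment of randomized algorithms follows the rotation argument of [3]. To our knowledge, formula (3), its attainment for arbitrary shifts and the matching lower bound are new.

Section 2 proves the two bounds and discusses implementation. Section 3 evaluates them on examples, and Section 4 concludes.

## 2 Theoretical results

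Both bounds rest on the following standard facts. Write $\rho(w,v)=e^{-G(w,v)}$.

**Lemma 1.** *Let $H$ be symmetric with $\|H\|\le1$, and let $w,v$ lie in the open unit disc.*

*(i) If $w\ne0$, then $\|J(w)I-H\|\le2/|w|$ and $\|(J(w)I-H)^{-1}\|\le2/(1-|w|)^2$.*

*(ii) The function $\rho$ is a metric, and*
$$1-\rho(w,v)^2=\frac{(1-|w|^2)(1-|v|^2)}{|1-\bar vw|^2}.$$

*(iii) If $\phi$ is analytic in the disc, $|\phi|\le1$ and $|\phi(v)|\le\epsilon'<1$, then*
$$|\phi(w)|\le\frac{\rho(w,v)+\epsilon'}{1+\epsilon'\rho(w,v)} .$$

Part (i) follows from $J(w)-\cos\theta=(1-we^{\mathbf i\theta})(1-we^{-\mathbf i\theta})/(2w)$. Parts (ii) and (iii) are the basic properties of the pseudo-hyperbolic metric and the Schwarz–Pick lemma [8, Chapter I].

### 2.1 Convergence analysis of the multiplexed solver

Take distinct nodes $v_1,\dots,v_{n'}$ with $0<|v_k|<1$, unit vectors $\mathbf f_k$, nonzero weights $c_k$ and an integer $N\ge1$. Let $T_m$ be the Chebyshev polynomials of the first kind. The solver runs the single recurrence

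$$\mathbf u_0=0,\qquad \mathbf u_1=\sum_kc_k\mathbf f_k,\qquad \mathbf u_{m+1}=2H\mathbf u_m-\mathbf u_{m-1}+2\sum_kc_kT_m(J(v_k))\,\mathbf f_k \tag{5}$$

up to $\mathbf u_N$, which takes $N-1$ products with $H$. It then separates the solutions using the Taylor coefficients of the Blaschke products

$$B_j(w)=\prod_{k\ne j}\frac{w-v_k}{1-\bar v_kw}=\sum_{i\ge0}b_{ji}w^i .$$

The outputs are

$$\mathbf x_j=\frac{2v_j^N}{c_jB_j(v_j)}\sum_{i=0}^{N-1}b_{ji}\mathbf u_{N-i}. \tag{6}$$

**Lemma 2.** *Put $\mathbf y_k=(J(v_k)I-H)^{-1}\mathbf f_k$, $S_j=\sum_{k\ne j}G(v_j,v_k)$ and $\delta'=\min_k(1-|v_k|)$. Suppose that an error of norm at most $\tau\ge0$ is added at each step of (5). Then*

$$\|\mathbf y_j-\mathbf x_j\|\le\frac{3n'}{\delta'}\cdot\frac{|v_j|^Ne^{S_j}}{|c_j|}\Big(\frac6{\delta'^2}\sum_k|c_k|+2N^2\tau\Big).$$

*Proof.* The divided differences $\varphi_m=(T_m(\zeta)-T_m(t))/(\zeta-t)$ satisfy $\varphi_0=0$, $\varphi_1=1$ and $\varphi_{m+1}=2t\varphi_m-\varphi_{m-1}+2T_m(\zeta)$. Hence, without errors,

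$$\mathbf u_m=\sum_kc_k\Big(\frac{v_k^{-m}+v_k^m}2I-T_m(H)\Big)\mathbf y_k. \tag{7}$$

An error made in $\mathbf u_i$ reaches $\mathbf u_m$ multiplied by $U_{m-i}(H)$, where $U_{m-i}$ is the Chebyshev polynomial of the second kind. Its norm is at most $m-i+1$, so the errors together change $\mathbf u_m$ by at most $N^2\tau$.

Set $\mathbf u_m=0$ for $m<0$, and define

$$\boldsymbol\Delta_m=\sum_kc_kv_k^{-m}\mathbf y_k-2\mathbf u_m,\qquad m\le N .$$

For $m\ge1$, the growing terms cancel by (7). For $m\le0$, we have $|v_k^{-m}|\le1$. In both cases Lemma 1(i) gives

$$\|\boldsymbol\Delta_m\|\le3\sum_k|c_k|\|\mathbf y_k\|+2N^2\tau\le\frac6{\delta'^2}\sum_k|c_k|+2N^2\tau .$$

Since $B_j(v_k)=0$ for $k\ne j$,

$$\sum_{i\ge0}b_{ji}\sum_kc_kv_k^{-(N-i)}\mathbf y_k=c_jv_j^{-N}B_j(v_j)\mathbf y_j .$$

Comparing with (6), we obtain

$$\mathbf y_j-\mathbf x_j=\frac{v_j^N}{c_jB_j(v_j)}\sum_{i\ge0}b_{ji}\boldsymbol\Delta_{N-i}.$$

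Here $|B_j(v_j)|=e^{-S_j}$. On the unit circle, $|B_j'|\le2(n'-1)/\delta'$. The Cauchy–Schwarz inequality and Parseval's identity therefore give

$$\sum_{i\ge0}|b_{ji}|\le1+\frac\pi{\sqrt6}\cdot\frac{2(n'-1)}{\delta'}\le\frac{3n'}{\delta'} .$$

The claim follows. ∎

The sum $S_j$ is large when shifts nearly coincide, and infinite when they are equal. A perturbation of the shifts below the tolerance removes this problem. It is the source of the truncation in (3).

**Theorem 1.** *For every $\epsilon\in(0,1)$, a deterministic algorithm solves all of (1) to tolerance $\epsilon$, in exact arithmetic, with at most $(1+4\ell^{-1}\log\chi)\Phi_\ell$ real products with $K$.*

*Proof.* Let $\vartheta=\epsilon/\chi^2$. For $j=1,\dots,s$ in turn, choose $v_j$ among the $n$ candidates $w_j+\mathbf i\,m\vartheta/n$, $0\le m<n$. Reject a candidate if its distance to the real axis, or to an earlier $v_k$ or $\bar v_k$, is less than $\vartheta/(2n)$. There are at most $n-1$ such obstacles and each rejects at most one candidate, so a choice exists. Put $v_{s+j}=\bar v_j$. Then

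$$|v_j-w_j|\le\vartheta,\qquad |v_j-v_k|\ge\frac{\vartheta}{2n}\quad(j\ne k),\qquad |v_j|\ge\frac r2,\qquad 1-|v_j|\ge\frac\delta2 .$$

Apply (5)–(6) with these $n$ nodes, with $c_k=1$, and with

$$N=\big\lceil(1+4\ell^{-1}\log\chi)\Phi_\ell\big\rceil .$$

By conjugate symmetry all $\mathbf u_m$ are real, so $N-1$ real products are used.

We first bound $S_j$. For all $j\ne k$,

$$G(v_j,v_k)\le\log(4n/\vartheta)\le\ell+3\log\chi .$$

If $G(w_j,w_k)<\ell$, then $\rho(w_j,w_k)>\epsilon$. Since $\rho(v_j,w_j)\le\vartheta/\delta$, the triangle inequality gives

$$\rho(v_j,v_k)\ge\Big(1-\frac{2}{\delta\chi^2}\Big)\rho(w_j,w_k),$$

and hence $G(v_j,v_k)\le G(w_j,w_k)+1/n$. Summing over $k$ and using $g_j\Phi_\ell\ge\ell$, we get

$$\ell+3\log\chi+S_j\le\Big(1+\frac{3\log\chi}\ell\Big)g_j\Phi_\ell+1\le\Big(1+\frac{3\log\chi+1}\ell\Big)g_j\Phi_\ell .$$

Next, $g_j\ge\delta$ implies $\log(1/|v_j|)\ge g_j-\vartheta/r\ge(1-\epsilon/\chi)g_j$. Because $\epsilon\ell\le1$ and $\chi\ge128$,

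$$\Big(1+\frac{4\log\chi}\ell\Big)\Big(1-\frac\epsilon\chi\Big)\ge1+\frac{3\log\chi+1}\ell .$$

It follows that $|v_j|^Ne^{S_j}\le\epsilon\chi^{-3}$.

Finally, the residual is

$$\mathbf f_j-(\zeta_jI-H)\mathbf x_j=(J(v_j)-\zeta_j)\mathbf y_j+(\zeta_jI-H)(\mathbf y_j-\mathbf x_j).$$

By Lemma 1(i), the first term has norm at most $(2\vartheta/r^2)(8/\delta^2)\le\epsilon/2$. By Lemma 2, the second has norm at most

$$\frac2r\cdot\frac{6n}\delta\cdot\frac{24n}{\delta^2}\cdot\frac{\epsilon}{\chi^{3}}\le\frac\epsilon2. \qquad ∎$$

### 2.2 Optimality of the multiplexed solver

We first treat algorithms that only form linear combinations and products. Call $\mathcal V\subset\mathbb C[t]^n$ an *$N$-product space* if $\mathcal V=\mathcal V_N$ for some chain

$$\mathcal V_0=\mathbb C^n,\qquad \mathcal V_m=\mathcal V_{m-1}+\mathbb C\,t\,p^{(m)},\qquad p^{(m)}\in\mathcal V_{m-1}.$$

A vector polynomial $p$ stands for the vector $\sum_kp_k(H)\mathbf f_k$. Block, deflated and multiplexed polynomial methods all generate such spaces.

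Define

$$o_k(w)=\frac{\sqrt{1-|w_k|^2}}{1-\bar w_kw},\qquad P_k(\theta)=|o_k(e^{\mathbf i\theta})|^2 .$$

Thus $P_k$ is the Poisson kernel of $w_k$. Let $\mu_k$ be the image of the probability measure $P_k(\theta)\,d\theta/2\pi$ under $t=\cos\theta$. Then $\mu_{s+j}=\mu_j$. For $q\in\mathbb C[t]^n$, put

$$\|q\|_\mu^2=\sum_k\int|q_k|^2\,d\mu_k .$$

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb C^n$.

**Lemma 3.** *Let $\epsilon<r/4$ and let $\mathcal V$ be an $N$-product space. Suppose that for each $j=1,\dots,n$ some $p_j\in\mathcal V$ satisfies $\|e_j-(\zeta_j-t)p_j\|_\mu\le2\epsilon$. Then*

$$N\ge\Big(1-\frac{\log(4/r)}\ell\Big)\Phi_\ell .$$

*Proof.* For $p\in\mathbb C[t]^n$, let

$$\hat p(w)=\operatorname{diag}\big(o_1(w),\dots,o_n(w)\big)\,p(J(w)).$$

In the closed unit disc, the only possible singularity of $\hat p$ is a pole at $0$. Its $L^2$ norm on the circle, for normalized arc length, equals $\|p\|_\mu$.

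*Step 1: each product costs one zero.* We construct a polynomial matrix $\Theta(w)$ with three properties:

- $\Theta$ is unitary on the circle;
- $\det\Theta(w)=w^{N'}$ for some $N'\le N$;
- $\Theta\hat p$ is analytic at $0$ for every $p\in\mathcal V$.

Start from $\Theta_0=I$, and suppose that $\Theta_{m-1}$ removes the poles of $\mathcal V_{m-1}$. The new generator gives the function $J(w)\Theta_{m-1}\widehat{p^{(m)}}$, which has at most a simple pole at $0$. If it has none, keep $\Theta_m=\Theta_{m-1}$. Otherwise let $\Pi$ be the orthogonal projector onto the line spanned by its residue, and set

$$\Theta_m=(I-\Pi+w\Pi)\,\Theta_{m-1}.$$

The new factor is an elementary Blaschke–Potapov factor [16]. It is unitary on the circle, has determinant $w$, removes the new pole and creates no others. Take $\Theta=\Theta_N$.

*Step 2: each solved system makes one column small.* Let $q_j=e_j-(\zeta_j-t)p_j$. The function $F_j=w\,\Theta\hat q_j$ is analytic in the closed disc, with $L^2$ norm at most $2\epsilon$. Cauchy's formula gives

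$$\|F_j(w_j)\|\le2\epsilon\,(1-|w_j|^2)^{-1/2}.$$

On the other hand, $q_j(\zeta_j)=e_j$, so

$$F_j(w_j)=w_j\,(1-|w_j|^2)^{-1/2}\,\Theta(w_j)e_j .$$

Therefore

$$\|\Theta(w_j)e_j\|\le\frac{2\epsilon}r=e^{-\ell'},\qquad \ell':=\ell-\log\frac2r>\log2 .$$

*Step 3: comparison of determinants.* By the maximum principle, $\|\Theta(w)\|\le1$ in the disc. Apply Lemma 1(iii) to $y^*\Theta e_k$ for every unit vector $y$. This gives $\|\Theta(w)e_k\|\le e^{-\psi(G(w,w_k))}$, where

$$\psi(G)=\log\frac{1+e^{-G-\ell'}}{e^{-G}+e^{-\ell'}}=\log\frac{\cosh((G+\ell')/2)}{\cosh((G-\ell')/2)},\qquad\psi(\infty)=\ell'.$$

Hadamard's inequality at $w=w_j$ now yields

$$e^{-Ng_j}\le|\det\Theta(w_j)|\le\prod_{k=1}^n\|\Theta(w_j)e_k\|\le\exp\Big(-\sum_{k=1}^n\psi\big(G(w_j,w_k)\big)\Big).$$

The function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(\ell')\ge\ell'-\log2$. Hence

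$$\psi(G)\ge\frac{\ell'-\log2}{\ell'}\min\{G,\ell'\}\ge\frac{\ell'-\log2}{\ell}\min\{G,\ell\}.$$

Since $\ell'-\log2=\ell-\log(4/r)$, dividing by $g_j$ and maximizing over $j$ proves the lemma. ∎

A general algorithm may also multiply vectors outside the span that it has generated. The next theorem shows that this does not help in large dimension.

**Theorem 2.** *Let $\epsilon<r/4$ and $N<(1-\ell^{-1}\log(4/r))\Phi_\ell$. For every sufficiently large $M$ there are unit vectors $\mathbf f_j$ and a random symmetric $M\times M$ matrix $H$ with $\|H\|\le1$, such that every algorithm using at most $N$ real products solves all of (2) to tolerance $\epsilon$ with probability at most $1/4$.*

*Proof. Step 1: a diagonal model.* Divide $[-1,1]$ into $R$ equal intervals $I_i$ with midpoints $t_i$. Let $H_0$ be diagonal, with each $t_i$ repeated $\lfloor M/R\rfloor$ or $\lceil M/R\rceil$ times. Choose real orthonormal vectors $\boldsymbol\phi_{i,1},\dots,\boldsymbol\phi_{i,n}$ in the eigenspace of $t_i$, and set

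$$\mathbf f_j=\sum_i\sqrt{\mu_j(I_i)/2}\;\big(\boldsymbol\phi_{i,j}+\mathbf i\,\boldsymbol\phi_{i,s+j}\big),\qquad\mathbf f_{s+j}=\bar{\mathbf f}_j .$$

These $n$ unit vectors generate mutually orthogonal cyclic subspaces of $H_0$.

Let $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_{N+n}$ be independent Gaussian vectors with mean zero and covariance $I/M$. Consider the Gram matrix of all vectors $H_0^m\mathbf f_k$ and $H_0^m\boldsymbol\gamma_i$ with $0\le m\le N+1$. As first $M\to\infty$ and then $R\to\infty$, it converges in probability to a block diagonal matrix. The blocks are the moment matrices of the $\mu_k$ and of $dt/2$, so the limit is positive definite.

Fix $R$ large. For all large $M$, with probability at least $3/4$ the Gram matrix is bounded below by one quarter of this limit. On that event,

$$\Big\|\sum_kq_k(H_0)\mathbf f_k+\sum_i\tilde q_i(H_0)\boldsymbol\gamma_i\Big\|\ge\tfrac12\|q\|_\mu \tag{8}$$

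simultaneously for all polynomials $q_k,\tilde q_i$ of degree at most $N+1$.

*Step 2: a random rotation.* Let $V_0$ be the real span of the vectors $\operatorname{Re}\mathbf f_j$ and $\operatorname{Im}\mathbf f_j$. Take $H=O^TH_0O$, where $O$ is Haar distributed on the orthogonal matrices that fix $V_0$ pointwise. By conditioning on its random choices, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $N$ queries.

We generate $O$ gradually. At each stage it has been revealed on a subspace $V\supset V_0$, and conditionally it is uniform among the orthogonal extensions of that restriction. The $m$th query $\mathbf v$ is a function of the revealed data, and it is handled in two stages.

First reveal $O\mathbf v$. Its component orthogonal to $OV$ has known length and a uniformly random direction in $(OV)^\perp$. We generate this direction by projecting $\boldsymbol\gamma_m$, so that

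$$O\mathbf v\in OV+\mathbb R\boldsymbol\gamma_m .$$

The vector $H_0O\mathbf v$ is now determined. Next reveal its preimage under $O$, using fresh independent randomness. This preimage is the answer $H\mathbf v$. After both stages, $OV$ has been enlarged only by $O\mathbf v$ and $H_0O\mathbf v$.

When the algorithm stops, reveal the images of the real and imaginary parts of its $s$ outputs as in the first stage. This uses the remaining $n$ Gaussian vectors and no products.

*Step 3: reduction to Lemma 3.* By induction on the queries, there is an $N$-product space $\mathcal V$ such that every vector in the complexification of the final space $OV$ has the form

$$\sum_kp_k(H_0)\mathbf f_k+\sum_i\tilde p_i(H_0)\boldsymbol\gamma_i,\qquad p\in\mathcal V,\quad\deg\tilde p_i\le N .$$

This applies to $O\mathbf x_j$ for all $j\le n$, where $\mathbf x_{s+j}=\bar{\mathbf x}_j$.

If the algorithm succeeds, then $\|\mathbf f_j-(\zeta_jI-H_0)O\mathbf x_j\|\le\epsilon$ for all $j\le n$. If (8) also holds, the hypothesis of Lemma 3 is satisfied, which contradicts the choice of $N$. So the algorithm fails whenever (8) holds. ∎

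Theorems 1 and 2 together give the main result.

**Theorem 3.** *For $0<\epsilon<r/4$, the complexity $\mathcal C(\epsilon)$ satisfies (4). If the shifts are fixed and $w_j$ occurs $m_j$ times in the list $w_1,\dots,w_n$, then*

$$\mathcal C(\epsilon)=\max_j\frac{m_j}{g_j}\,\log\frac1\epsilon+O(1)\qquad(\epsilon\to0).$$

The last statement holds because, for large $\ell$, exactly $m_j$ terms of the $j$th sum in (3) are truncated. When the shifts are nonreal and no two are equal or conjugate, every $m_j$ equals $1$. All the other systems then add only a bounded number of products to the cost of the hardest one.

For large families, it is useful to compare $\Phi_\ell$ with

$$\mathcal D=\max_\theta\sum_{k=1}^nP_k(\theta).$$

Each $P_k$ has mean $1$, so $\mathcal D\ge n$. By contrast, separate solves cost about $\ell\sum_k\max_\theta P_k(\theta)$, up to a constant factor, when the $w_k$ are near the circle.

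**Proposition 1.** *For $\ell\ge1$,*

$$\frac{\mathcal D}{4+8\log(1/r)}\le\Phi_\ell\le3\ell\,\mathcal D .$$

*Proof.* Clearly $\Phi_1\le\Phi_\ell\le\ell\Phi_1$. We use the elementary inequalities

$$\tfrac12(1-e^{-2G})\le\min\{G,1\}\le\tfrac32(1-e^{-2G}),\qquad\frac2{1+2g_j}\le\frac{1-|w_j|^2}{g_j}\le2 .$$

By Lemma 1(ii), $1-e^{-2G(w_j,w_k)}=(1-|w_j|^2)|o_k(w_j)|^2$. With $Q(w)=\sum_k|o_k(w)|^2$, it follows that

$$\frac{\max_jQ(w_j)}{1+2\log(1/r)}\le\Phi_1\le3\max_jQ(w_j).$$

The function $Q$ is subharmonic, so $Q(w_j)\le\mathcal D$. Conversely, let $\theta$ attain $\mathcal D$ and let $w_j$ be a node nearest to $e^{\mathbf i\theta}$. For every $k$,

$$|1-\bar w_kw_j|\le|e^{\mathbf i\theta}-w_k|+|e^{\mathbf i\theta}-w_j|\le2|e^{\mathbf i\theta}-w_k| .$$

Hence $Q(w_j)\ge\mathcal D/4$. ∎

### 2.3 Implementations

The algorithm of Theorem 1 can produce exponentially large intermediate vectors, so it relies on exact arithmetic. We now give up logarithmic factors in exchange for polynomially bounded quantities.

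Say that $w_j$ has *level* $d\ge0$ if $2^{-d-1}<1-|w_j|\le2^{-d}$. Let $\nu\le1+\log_2(1/\delta)$ be the number of levels that occur.

**Theorem 4.** *For $\epsilon\in(0,1)$, the systems (2) can be solved to tolerance $\epsilon$ by several runs of (5)–(6), with the following properties.*

*(i) The total number of products is $O(\nu\mathcal D\log(\chi/\epsilon))$.*

*(ii) The tolerance is still met if an error of norm at most $(\epsilon/\chi)^6$ is added at every step of (5). All vectors $\mathbf u_m$ have norm at most $\chi^2$, and the moduli of the coefficients of each output (6) sum to at most $\chi^2$.*

*(iii) Apart from the products, $O(M\nu\mathcal D\log^3(\chi/\epsilon))$ exact arithmetic operations suffice.*

*All implied constants are absolute.*

*Proof. Grouping.* We use the $s$ original nodes, without perturbation, and work with complex vectors. Fix a level $d$ and divide the circle into $2^{d+1}$ equal arcs. If a node of this level has its argument in an arc with midpoint $\theta$, then

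$$|e^{\mathbf i\theta}-w_k|\le(1+\pi/2)2^{-d},\qquad\text{so}\qquad P_k(\theta)\ge2^d/14 .$$

Each arc therefore holds at most $14\cdot2^{-d}\mathcal D$ nodes of this level. Split these nodes into at most $28\cdot2^{-d}\mathcal D$ groups, so that each group uses arcs of one parity and at most one node from each arc.

For $d=0$, each group is a single node. For $d\ge1$, the nodes have modulus at least $1/2$. Two nodes of a group whose arcs are at cyclic distance $2i$ then satisfy $|w_j-w_k|\ge i2^{-d}$. Lemma 1(ii) gives

$$e^{2G(w_j,w_k)}=1+\frac{(1-|w_j|^2)(1-|w_k|^2)}{|w_j-w_k|^2}\le1+\frac4{i^2}.$$

For fixed $j$, each value of $i$ occurs at most twice. Within a group we thus have

$$S_j\le\sum_{i\ge1}\log\Big(1+\frac4{i^2}\Big)=\log\frac{\sinh2\pi}{2\pi}<4 .$$

*Accuracy.* For each group of level $d$, run (5)–(6) with

$$v_k=w_k,\qquad c_k=w_k^N,\qquad N=\big\lceil2^{d+1}\log(\chi^3/\epsilon)\big\rceil .$$

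Then $|c_k|\le\epsilon\chi^{-3}$ and $N\le\chi^2/\epsilon$. By Lemmas 1(i) and 2, for $\tau\le(\epsilon/\chi)^6$ every residual is at most

$$\frac2r\cdot\frac{3s\,e^4}\delta\Big(\frac{6s}{\delta^2}\cdot\frac\epsilon{\chi^{3}}+2N^2\tau\Big)\le\frac\epsilon2+\frac{\chi^2N^2\tau}2\le\epsilon .$$

Since $|c_kT_m(\zeta_k)|\le1$ for $m\le N$, formula (7) gives $\|\mathbf u_m\|\le4s/\delta^2+N^2\tau\le\chi^2$. The moduli of the coefficients in (6) sum to at most $6se^4/\delta\le\chi^2$. This proves (ii). Multiplying the number of groups by $N$ and summing over the levels proves (i).

*Arithmetic.* A group has at most $N$ nodes. Products with Toeplitz, Vandermonde and transposed Vandermonde matrices of order at most $N$ take $O(N\log^2N)$ operations [15]. For each of the $M$ coordinates, all source terms in (5) are obtained from two transposed Vandermonde products.

For the outputs, let $B(w)=\sum_ib_iw^i$ be the Blaschke product over the whole group. As power series,

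$$B_j(w)=B(w)\Big(-\bar v_j-(1-|v_j|^2)\sum_{i\ge0}v_j^{-i-1}w^i\Big).$$

Put $\mathbf h_m=\sum_ib_i\mathbf u_{N-m-i}$, with $\mathbf u_i=0$ for $i\le0$. The sum in (6) then equals

$$-\bar v_j\mathbf h_0-(1-|v_j|^2)\sum_{m=0}^{N-1}v_j^{-m-1}\mathbf h_m .$$

This takes one Toeplitz and one Vandermonde product per coordinate. The scalars $b_i$ and $B_j(v_j)=(1-|v_j|^2)B'(v_j)$ are found within the same bound by fast polynomial arithmetic. Since $\log N=O(\log(\chi/\epsilon))$, part (iii) follows. ∎

For a discretized Laplacian, $k_+$ grows as the mesh is refined. We remove this dependence by applying Theorem 4 to a Cayley transform of $K$.

**Theorem 5.** *Let $K$ be symmetric positive semidefinite, and let*

$$\lambda_j=-(\kappa_j+\mathbf i\eta)^2,\qquad\kappa_j\in[-\kappa,\kappa],\qquad0<\eta\le\kappa/2 .$$

*Suppose that every interval of length $\eta$ contains at most $m_*$ of the $\kappa_j$, counted with multiplicity. Put $\Lambda=\log(s\kappa/(\eta\epsilon))$. Then all $s$ systems (1) can be solved to tolerance $\epsilon$ with*

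$$O\big(m_*\Lambda\,\kappa/\eta\big)$$

*real solves with the positive definite matrix $K+\kappa^2I$, each to relative residual $e^{-O(\Lambda)}$, and $O(Mm_*\Lambda^3\kappa/\eta)$ further exact arithmetic operations. The constants are absolute.*

*Proof.* Write $\omega_j=\kappa_j+\mathbf i\eta$, and now define

$$H=I-2\kappa^2(K+\kappa^2I)^{-1},\qquad w_j=\frac{\omega_j-\mathbf i\kappa}{\omega_j+\mathbf i\kappa},\qquad\zeta_j=J(w_j)=\frac{\omega_j^2-\kappa^2}{\omega_j^2+\kappa^2}.$$

Then $\|H\|\le1$. For any $\mathbf x_j$, the vector

$$\mathbf z_j=-\frac{2\kappa^2}{\omega_j^2+\kappa^2}(K+\kappa^2I)^{-1}\mathbf x_j \tag{9}$$

satisfies $(K+\lambda_jI)\mathbf z_j=(\zeta_jI-H)\mathbf x_j$. So it suffices to solve (2) and perform one further complex solve per system.

We have $r\ge1/4$ and

$$1-|w_j|^2=\frac{4\kappa\eta}{|\omega_j+\mathbf i\kappa|^2}\in\Big[\frac\eta\kappa,\frac{4\eta}\kappa\Big].$$

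Hence $\nu=O(1)$ and $\chi=O(s\kappa/\eta)$. Parametrize the circle by $e^{\mathbf i\theta}=(\xi-\mathbf i\kappa)/(\xi+\mathbf i\kappa)$ with $\xi\in\mathbb R$. Then, for $j\le s$,

$$P_j(\theta)=\frac{\xi^2+\kappa^2}\kappa\cdot\frac\eta{(\xi-\kappa_j)^2+\eta^2}.$$

For $|\xi|\le2\kappa$, summing over intervals of length $\eta$ gives $\sum_{j\le s}P_j=O(m_*\kappa/\eta)$. For $|\xi|>2\kappa$, each term is at most $5\eta/\kappa$, and $s\le3m_*\kappa/\eta$. The conjugate nodes at most double the maximum. Thus $\mathcal D=O(m_*\kappa/\eta)$, and Theorem 4 with tolerance $\epsilon/2$ gives the stated counts.

It remains to allow for inexact solves. A solve with relative residual $\tau'$ produces an error of at most $2\tau'\|\mathbf u_m\|$ in $H\mathbf u_m$. By induction on $m$, Theorem 4(ii) applies once $\tau'$ is a sufficiently large fixed power of $\epsilon/\chi$. An inexact solve in (9) changes the final residual by at most $(2/r)\tau'\|\mathbf x_j\|$, and $\|\mathbf x_j\|\le4/\delta^2$. For such $\tau'$ this change is at most $\epsilon/2$. ∎

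The positive definite solves can be carried out as follows.

**Rectangular domain and uniform grid.** Let $L$ be the constant-coefficient Dirichlet Laplacian, and suppose that $\check aL\preceq K\preceq\hat aL$. The averaged matrix $\sqrt{\check a\hat a}\,L+\kappa^2I$, as in [11], is inverted by sine transforms in $O(M\log M)$ operations. It preconditions $K+\kappa^2I$ with condition number at most $\hat a/\check a$. Conjugate gradients then needs $O\big(\sqrt{\hat a/\check a}\,(\Lambda+\log(1+\|K\|/\kappa^2))\big)$ iterations per solve.

**Arbitrary grid domain and arbitrary positive coefficient.** For the standard nearest-neighbour scheme in a fixed dimension, $K+\kappa^2I$ is symmetric and diagonally dominant, with $O(M)$ nonzero entries. The randomized solver of Spielman and Teng [20] reaches relative energy-norm error $\tau''$ for such a matrix in expected time $O(M\log^{c}M\,\log(1/\tau''))$, where $c$ is an absolute constant. Taking $\tau''=\tau'(1+\|K\|/\kappa^2)^{-1/2}$ gives relative residual $\tau'$.

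## 3 Examples

The following examples evaluate the bounds analytically. No numerical experiments are reported.

**Example 1 (shifts around the spectrum).** Let $w_j=e^{-g}e^{\mathbf i\pi(2j-1)/n}$ for $j=1,\dots,s$, with $g>0$. The $\zeta_j$ lie on an ellipse around $[-1,1]$. With $\varrho=e^{-g}$, the Blaschke product over all $n$ nodes is $(w^n+\varrho^n)/(1+\varrho^nw^n)$. Consequently

$$\prod_{k\ne j}\rho(w_j,w_k)=\frac{n\varrho^{n-1}(1-\varrho^2)}{1-\varrho^{2n}}\ge\varrho^{n-1},\qquad\Phi_\ell\le\frac\ell g+2s-1 .$$

Separate Chebyshev solves take about $s\ell/g$ steps, so a product of two costs has become a sum. For this regular spacing, the gain reflects the familiar equivalence between leapfrog time stepping and its frequency-domain form. Theorem 3 shows that no regular spacing is needed.

**Example 2 (definite shifts).** Let all $\lambda_j$ be real and greater than $-k_-$. Then $w_j\in(0,1)$ and $P_j(0)\ge1/g_j$, so $\mathcal D\ge\sum_j1/g_j$. By Proposition 1 and Theorem 3, for small $\epsilon$ no algorithm improves on the number of products used by separate solves by more than logarithmic factors. The large savings occur for indefinite shifts spread along the spectrum.

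**Example 3 (variable-coefficient Helmholtz family).** In Theorem 5, take $\eta=1$ and an integer $\kappa=s\ge2$, and choose any $\kappa_j\in[j-1,j)$. Then $m_*\le2$, $\alpha_j=1-\kappa_j^2$ and $|\beta_j|=2\kappa_j$. For large $s$, most of these shifts violate the hypothesis of [11].

Each transformed system has $g_j\asymp1/s$. On its own, it would require order $s\log(1/\epsilon)$ products with $H$ in the worst case, for small $\epsilon$. The whole family needs only $O(s\log(s/\epsilon))$ positive definite solves. With the solver of [20], the expected total work is $Ms$ times a polylogarithmic factor in $M$, $s$, $1/\epsilon$ and $1+\|K\|/\kappa^2$. This is nearly linear in the size of the output, for any positive coefficient and any grid domain. The same conclusion holds whenever $m_*=O(s\eta/\kappa)$, with $\kappa/\eta$ included in the logarithms.

## 4 Conclusions

In the matrix-vector product model for symmetric matrices with spectrum in a given interval, the worst-case cost of a family of shifted systems with unrelated right-hand sides is the truncated Green potential (3). The leading constant is exact when $\log(1/\epsilon)$ is large compared with $\log\chi$. One Chebyshev recurrence attains this cost, and a determinant inequality shows that adaptivity and randomization cannot reduce it. For sufficiently large and evenly spread families of damped Helmholtz shifts, the resulting solver has nearly linear cost per system without any regularity of the coefficient or the domain.

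The lower bound does not apply to methods that use the entries of $K$. The recurrence is sequential, so the saving in work gives up parallelism across the shifts. It remains open whether the exact leading constant can be reached with a working precision of $O(\log(\chi/\epsilon))$ digits.
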